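# The evaluation complexity of derivative-free finite minimax problems with bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to a constant factor in the exponent and a polynomial prefactor, how many noisy evaluations are needed to find an approximately stationary point of a maximum of smooth functions of $n$ variables. The functions are Lipschitz with $L$-Lipschitz gradients, their maximum is bounded below, and each evaluation carries an arbitrary error of at most $\delta$. The goal is to come within $\varepsilon/L$ of a point that has a Clarke subgradient of norm at most $\varepsilon$. Suppose that $\rho=L\delta/\varepsilon^2$ is below a small absolute constant, and let $M$ bound the number of functions active on a ball of radius $\varepsilon/L$. For randomized algorithms, the exponent is $n\rho^2+\min\{M,n\}\rho$ if only the maximum is observed, and $n\rho^2$ if the individual functions are observed. For deterministic algorithms it is $n\rho$ in both cases. The lower bounds require that the permitted Lipschitz constant and initial gap are not too small. In particular, access to the smooth substructure can reduce the number of evaluations from $\exp(\Omega(\sqrt n))$ to a polynomial, even for convex problems.

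**Keywords** Derivative-free optimization · Minimax problems · Bounded noise · Evaluation complexity · Robust active set

## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\max\{f_i(x): i=1,\dots,N\},$$

in which every $f_i$ is smooth and no derivatives are available. Function values are known only up to an error $\delta$. As with discretization error in a simulation, repeating an evaluation does not reduce the error. We ask how many evaluations are needed, and how much is gained by seeing the individual values $f_i(x)$ rather than only their maximum.

In 2013, Hare and Nutini [13] built a derivative-free method around the individual values. It approximates the gradients of the functions in a *robust active set*, namely those active at some point sampled near the iterate. They observed that an iteration then costs order $n$ evaluations, whereas the general nonsmooth methods of [2] and [17] pay that price for each gradient in a bundle. They also proposed a robust stopping test, justified it for the Goldstein subdifferential, and left open its relation to the exact subdifferential.

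With exact values, the differences between these approaches are polynomial. Davar and Grapiglia [10] obtain an $O(n\varepsilon^{-2})$ bound from the individual values. Zhang and Sra [29] obtain the order $\varepsilon^{-2}$ from subgradients when the pieces are unknown. Kerger [16] and Zhang et al. [28] show that nonsmooth convex minimization can require nearly $n^2$ values of the objective.

With noise, the standard guarantee for finite differences on one smooth function is a gradient error of order $\sqrt{nL\delta}$ [4, 5]. In terms of the relative noise $\rho=L\delta/\varepsilon^2$, this permits $\rho$ of order $1/n$. Gradient sampling with noisy generalized gradients is studied in [6].

In 2015, Belloni, Liang, Narayanan and Rakhlin [3] showed that simulated annealing minimizes a convex function to accuracy $O(n\delta)$ with polynomially many evaluations. Applied to proximal subproblems, this again permits $\rho$ of order $1/n$, whatever the number of pieces. Singer and Vondrák [27] proved lower bounds, and Risteski and Li [26] determined the threshold for Lipschitz convex functions up to logarithms. Pasechnyuk-Vilensky et al. [25] sharpened these bounds and found a threshold proportional to $n^{-1/2}$ for smooth strongly convex functions. These results do not describe the dependence on the number of smooth pieces, or the value of observing them.

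We answer both questions, without assuming convexity. Let the $f_i$ be Lipschitz with $L$-Lipschitz gradients, let $f$ be bounded below, and let $\rho$ be below a small absolute constant. Let $M$ bound the size of the robust active set at radius $\varepsilon/L$. Up to a polynomial factor, the number of evaluations needed is $\exp(\Theta(\kappa))$, with $\kappa$ given in Table 1. The lower bounds assume that the permitted Lipschitz constant and initial gap are large enough (see Theorem 2.3).

**Table 1** The exponent $\kappa$

| Observed values | Randomized algorithms | Deterministic algorithms |
|---|---|---|
| The maximum only | $n\rho^2+\min\{M,n\}\rho$ | $n\rho$ |
| Every $f_i$ | $n\rho^2$ | $n\rho$ |

The first row is our main contribution. The second row agrees with the case of one smooth function and serves as the comparison. Three consequences follow.

1. From the maximum alone, polynomially many evaluations tolerate $\rho$ of order $1/(\sqrt n+\min\{M,n\})$. Thus up to $\sqrt n$ unseen pieces can meet without reducing the order of the tolerable noise.
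2. If $M=n$ and $\rho$ is of order $n^{-1/2}$, the individual values give a polynomial algorithm, while every algorithm that sees only the maximum needs $\exp(\Omega(\sqrt n))$ evaluations.
3. A deterministic algorithm that sees only the maximum tolerates the same order of noise as finite differences on a smooth function, with a number of evaluations polynomial in $n$, $N$ and the scaled problem constants.

We also show that Goldstein stationarity can be reached from the maximum alone with exponent $n\rho^2$, for every $M$. In this model, the two notions of stationarity considered in [13] can therefore differ exponentially in cost.

Our algorithm moves to the mean of a localized Gibbs distribution. Such means appear in local entropy methods [8] and in approximate proximal operators [24]. Sampling from nearly log-concave distributions goes back to [1], and our descent argument is the one used for mean shift [9]. The main new step in the upper bound is that the bias caused by a temperature $T$, which is $nT$ in simulated annealing [15], is only $\min\{M,n\}T$ for the localized distribution. The algorithm never has to identify the active functions. The matching lower bound hides a small set of affine pieces inside a simplex.

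Section 2 fixes the model and states the main theorem. Section 3 analyzes the algorithm for any approximate mean that satisfies an error bound, and Section 4 supplies a randomized and a deterministic approximate mean. Section 5 treats observation of the individual functions. Section 6 proves the lower bounds.

## 2 Evaluation complexity under noise

We write $|\cdot|$ for the Euclidean norm and $B_\Delta(x)$ for the closed ball of radius $\Delta$ about $x$. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

The **active set** at $x$ is $A(x)=\{i:f_i(x)=f(x)\}$. Following [13], the **robust active set** on $Y\subseteq\mathbb R^n$ is $A(Y)=\bigcup_{y\in Y}A(y)$. The Clarke and Goldstein [12] subdifferentials are

$$\partial f(x)=\operatorname{conv}\{\nabla f_i(x):i\in A(x)\},\qquad \partial_\Delta f(x)=\operatorname{conv}\bigcup_{y\in B_\Delta(x)}\partial f(y).$$

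Fix $L,G,D,\varepsilon>0$, $\delta\ge0$ and $1\le M\le N$. We assume the following.

- **(A1)** Each $f_i$ is differentiable on $\mathbb R^n$, $|\nabla f_i|\le G$, and $\nabla f_i$ is $L$-Lipschitz.
- **(A2)** $f(0)-\inf f\le D$.
- **(A3)** For every $x$, the set $A(B_{\varepsilon/L}(x))$ has at most $M$ elements.

Assumption (A3) is no restriction when $M=N$. We put

$$r=\min\{M,n\},\qquad \rho=\frac{L\delta}{\varepsilon^2},\qquad P=2+nN+\frac G\varepsilon+\frac{LD}{\varepsilon^2}.$$

**Definition 2.1** A point $x$ is **$\varepsilon$-stationary** if some $y\in B_{\varepsilon/L}(x)$ satisfies $\operatorname{dist}(0,\partial f(y))\le\varepsilon$.

This is the usual notion for weakly convex functions [11]. A conclusion of the same form appears in [13, Proposition 3.7].

**Definition 2.2** A **max oracle** is a Borel function $\tilde f$ with $|\tilde f-f|\le\delta$ everywhere. A **component oracle** is a Borel map $(\tilde f_1,\dots,\tilde f_N)$ with $|\tilde f_i-f_i|\le\delta$ for all $i$. One evaluation returns the value of the oracle at one point.

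The **evaluation complexity** $Q$ is the least budget with which some algorithm returns an $\varepsilon$-stationary point with probability at least $2/3$, for every $f$ satisfying (A1)–(A3) and every oracle of the given type. The algorithm knows the parameters, and only evaluations are counted.

A component oracle yields the max oracle $\max_i\tilde f_i$, so it is at least as informative.

**Theorem 2.3** *There are absolute constants $c,C,\rho_0>0$ with the following property. Let $\rho\le\rho_0$. For each of the four cases in Table 1,*

$$Q\le P^Ce^{C\kappa}.$$

*If also $G\ge400r\varepsilon$ and $D\ge5000\,\varepsilon^2/L$, then*

$$Q+1\ge ce^{c\kappa}.$$

*The two randomized lower bounds hold even if every $f_i$ is convex.*

We take $\rho_0=10^{-10}$ and make no attempt to optimize constants.

**Corollary 2.4** *Let $N=M=n$, $L=\varepsilon=1$, $G=400n$, $D=5000$ and $\delta=\rho_0/\sqrt n$. As $n\to\infty$, the randomized evaluation complexity is polynomial in $n$ for the component oracle and is $\exp(\Theta(\sqrt n))$ for the max oracle.*

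Replacing $f$ by $(L/\varepsilon^2)f(\varepsilon\,\cdot/L)$ shows that $Q$ depends only on $n,N,M,\rho,G/\varepsilon$ and $LD/\varepsilon^2$. In Sections 3–5 we therefore assume

$$L=\varepsilon=1,\qquad\delta=\rho,\qquad G\ge1,\qquad \rho_0/n\le\rho\le\rho_0. \tag{1}$$

The lower restrictions on $G$ and $\rho$ are met by increasing these parameters, which changes only the constants in the upper bounds. Under (1), the function $f+\frac12|\cdot|^2$ is convex. Wherever $f$ is differentiable, its gradient equals that of every active function.

Both of our algorithms use the following test.

**Lemma 2.5** *Suppose that $f(z+w)\ge f(z)-\frac1{36}-2|w|^2$ for all $w$. Then some $y\in B_{1/6}(z)$ satisfies $\operatorname{dist}(0,\partial f(y))\le1$.*

*Proof* Let $w$ minimize $f(z+w)+3|w|^2$. Then

$$f(z)\ge f(z+w)+3|w|^2\ge f(z)-\tfrac1{36}+|w|^2,$$

so $|w|\le1/6$. Optimality gives $-6w\in\partial f(z+w)$. □

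## 3 Approximate mean sampling algorithm

The approximate mean sampling algorithm (AMS algorithm) has one free parameter $\lambda$, which will determine the exponent in its cost. We always require

$$\lambda\ge\lambda_0:=1+400(n+\log G)\eta^2,\qquad\text{where }\eta=400\rho. \tag{2}$$

### 3.1 Algorithm—AMS

**Table 2** Parameters of the AMS algorithm

| Parameter | Meaning |
|---|---|
| $\eta=400\rho$ | Accuracy unit |
| $T=\rho/\lambda$ | Temperature |
| $\sigma=\eta/\sqrt\lambda$ | Gaussian width |
| $\Delta=70\eta+4\sigma\sqrt n$ | Sampling radius |
| $K=\lfloor(D+G\Delta)/T\rfloor+1$ | Iteration limit |

Fix a centre $x$ and write $B=B_\Delta(x)$. For a Borel function $g$ that is bounded on $B$, let

$$U_g(y)=\frac{g(y)}T+\frac{|y-x|^2}{2\sigma^2}.$$

Let $\pi_g$ be the probability measure on $B$ with density proportional to $e^{-U_g}$, and let $\mu(g)$ be its mean. The centre is suppressed in this notation.

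**Conceptual Algorithm: [Approximate Mean Sampling Algorithm]**

0. INITIALIZE: Set $k=0$ and $x^0=0$.
1. GENERATE APPROXIMATE MEAN: With centre $x^k$, compute $\hat\mu^k$ such that
$$|\hat\mu^k-\mu(f)|\le20\eta. \tag{3}$$
2. STOPPING TEST: If $|\hat\mu^k-x^k|\le50\eta$, return $x^k$.
3. UPDATE AND LOOP: Set $x^{k+1}=\hat\mu^k$ and increase $k$ by one. If $k=K$, return $x^k$. Otherwise go to Step 1.

Only Step 1 evaluates the oracle. The limit in Step 3 keeps the budget fixed when a randomized implementation of Step 1 fails.

### 3.2 Convergence

Call $g$ **admissible** if it is $G$-Lipschitz on $\mathbb R^n$ and $g+\frac12|\cdot|^2$ is convex. The objective $f$ is admissible. Since $T/\sigma^2=\rho/\eta^2\ge2$, the function $U_g-|\cdot|^2/(4\sigma^2)$ is convex for every admissible $g$. We begin with two standard properties of such potentials.

**Lemma 3.1** *Let $U:\mathbb R^n\to\mathbb R$ be such that $U-|\cdot|^2/(4\sigma^2)$ is convex. Let $\pi$ have density proportional to $e^{-U}$ on a closed ball or on $\mathbb R^n$. Let $\mu$ be its mean and let $y^*$ minimize $U$ on its support.*

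1. *Under $\pi$, the distance $|y-y^*|$ is stochastically dominated by $\sqrt2\sigma|z|$, where $z$ is standard Gaussian in $\mathbb R^n$. In particular,*
$$\mathbb E|y-\mu|^2+|\mu-y^*|^2=\mathbb E|y-y^*|^2\le2n\sigma^2.$$
2. *If a probability measure $\pi'$ has density at most $e^t$ with respect to $\pi$, then its mean $\mu'$ satisfies $|\mu'-\mu|\le2\sigma\sqrt t$.*

*Proof* 1. On each ray from $y^*$ into the support, with unit direction $u$, the function $s\mapsto U(y^*+su)-s^2/(4\sigma^2)$ is convex and has nonnegative right derivative at $0$. It is therefore nondecreasing. Conditionally on $u$, the distance $|y-y^*|$ thus has a nonincreasing density with respect to the law of $\sqrt2\sigma|z|$. This gives the domination.

2. By the Brascamp–Lieb inequality [7], $\pi$ and all its exponential tilts have covariance at most $2\sigma^2I$. Hence $\log\mathbb E_\pi e^{\langle v,y-\mu\rangle}\le\sigma^2|v|^2$. Jensen's inequality gives

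$$\langle v,\mu'-\mu\rangle\le\log\mathbb E_{\pi'}e^{\langle v,y-\mu\rangle}\le t+\sigma^2|v|^2.$$

Take $v=(\mu'-\mu)/(2\sigma^2)$. □

If $g$ is admissible and $|g'-g|\le a\rho$ on $B$, then $\pi_{g'}$ has density at most $e^{2a\lambda}$ with respect to $\pi_g$. Consequently,

$$|\mu(g')-\mu(g)|\le2\sqrt{2a}\,\eta. \tag{4}$$

Next we bound the number of iterations.

**Lemma 3.2** *If (3) holds at every iteration, then the AMS algorithm stops in Step 2.*

*Proof* The function $\phi(t)=\big(e^{-t/(2\sigma^2)}-e^{-\Delta^2/(2\sigma^2)}\big)_+$ is convex on $[0,\infty)$. Define

$$Z(x)=\int e^{-f(y)/T}\phi(|y-x|^2)\,dy.$$

Consider an iteration that does not stop in Step 2. Write $x=x^k$, $x'=x^{k+1}$ and $\mu=\mu(f)$. Convexity of $\phi$ gives

$$\phi(|y-x'|^2)\ge\phi(|y-x|^2)+\mathbf 1_B(y)\,e^{-|y-x|^2/(2\sigma^2)}\,\frac{|y-x|^2-|y-x'|^2}{2\sigma^2}.$$

Multiplying by $e^{-f(y)/T}$ and integrating, we obtain

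$$Z(x')\ge Z(x)+\frac{|\mu-x|^2-|\mu-x'|^2}{2\sigma^2}\int_Be^{-U_f}.$$

Here $|\mu-x|\ge30\eta$, $|\mu-x'|\le20\eta$ and $\int_Be^{-U_f}\ge Z(x)$. Thus $Z(x')\ge(1+250\lambda)Z(x)\ge eZ(x)$.

On the other hand, $f\ge f(0)-D$ everywhere and $f\le f(0)+G\Delta$ on $B_\Delta(0)$. Hence $Z\le e^{(D+G\Delta)/T}Z(0)$ everywhere, and fewer than $K$ iterations can fail the stopping test. □

To interpret the stopping test, we remove the restriction to the ball.

**Lemma 3.3** *Suppose that the algorithm stops in Step 2 at $x$ and that (3) holds at this iteration. Let $\bar\pi$ have density proportional to $e^{-U_f}$ on all of $\mathbb R^n$, and let $\bar\mu$ be its mean. Then, under $\bar\pi$,*

$$|\bar\mu-x|\le72\eta,\qquad|\mathbb E\nabla f(y)|\le0.18,\qquad\mathbb E|y-\bar\mu|^2\le\frac1{200},\qquad\Pr(|y-x|>1)\le\frac{e^{-12}}{G^2}.$$

*Proof* We have $|\mu(f)-x|\le70\eta$. By Lemma 3.1(1), the minimizer $y^*$ of $U_f$ on $B$ satisfies

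$$|y^*-x|\le70\eta+\sigma\sqrt{2n}\le\Delta-2\sigma\sqrt n.$$

It is interior to $B$, so it minimizes the convex function $U_f$ on $\mathbb R^n$.

Lemma 3.1(1) for $\bar\pi$ and Markov's inequality now give $\bar\pi(B)\ge1/2$. Thus $\pi_f$ has density at most $2$ with respect to $\bar\pi$. By Lemma 3.1(2), $|\bar\mu-\mu(f)|\le2\sigma\le2\eta$. This proves the first bound.

The potential $U_f$ is locally Lipschitz and $\bar\pi$ has Gaussian tails, so integration by parts gives $\mathbb E\nabla U_f=0$. Therefore

$$|\mathbb E\nabla f(y)|=\frac T{\sigma^2}|\bar\mu-x|\le\frac{72\rho}\eta=0.18.$$

By (2), $\sigma^2\le1/(400(n+\log G))$. This gives the third bound, and also $|y^*-x|\le1/2$. Using the domination in Lemma 3.1(1) and $\mathbb Ee^{|z|^2/4}=2^{n/2}$, we get

$$\Pr(|y-x|>1)\le\Pr\big(\sqrt2\sigma|z|>\tfrac12\big)\le2^{n/2}e^{-1/(32\sigma^2)}\le e^{-12(n+\log G)}.$$

This implies the last bound. □

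The size of the robust active set enters the analysis only in the next theorem.

**Theorem 3.4** *Assume (A1)–(A3) and (1), and let $\lambda\ge\lambda_0+100r\rho$. If (3) holds at every iteration, then the AMS algorithm returns a $1$-stationary point.*

*Proof* By Lemma 3.2, the algorithm stops in Step 2 at some point $x$. Take expectations under $\bar\pi$, and put

$$\bar v=\mathbb E\nabla f(y),\qquad V=\mathbb E|y-\bar\mu|^2.$$

Let $\Pi$ be the orthogonal projection onto

$$\operatorname{span}\{\nabla f_i(\bar\mu):i\in A(B_1(x))\}.$$

Its rank is at most $r$. Integration by parts gives $\mathbb E\langle\nabla U_f(y),\Pi(y-\bar\mu)\rangle=\operatorname{tr}\Pi$. Hence

$$\mathbb E\langle\Pi\nabla f(y),y-\bar\mu\rangle=T\operatorname{tr}\Pi-\frac T{\sigma^2}\mathbb E|\Pi(y-\bar\mu)|^2\le rT. \tag{5}$$

For almost every $y\in B_1(x)$, we have $\nabla f(y)=\nabla f_i(y)$ for some $i\in A(B_1(x))$. For such $y$,

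$$|(I-\Pi)\nabla f(y)|=|(I-\Pi)(\nabla f_i(y)-\nabla f_i(\bar\mu))|\le|y-\bar\mu|.$$

Outside $B_1(x)$ we use $|\nabla f|\le G$, the Cauchy–Schwarz inequality and Lemma 3.3. This gives

$$\mathbb E\langle(I-\Pi)\nabla f(y),y-\bar\mu\rangle\le V+e^{-6}\sqrt V\le V+0.001. \tag{6}$$

For every $w$ and almost every $y$, (A1) implies

$$f(\bar\mu+w)\ge f(y)+\langle\nabla f(y),\bar\mu+w-y\rangle-\tfrac12|\bar\mu+w-y|^2.$$

Jensen's inequality for $f+\frac12|\cdot-\bar\mu|^2$ gives $\mathbb Ef(y)\ge f(\bar\mu)-V/2$. Taking expectations and applying (5) and (6), we find

$$f(\bar\mu+w)\ge f(\bar\mu)+\langle\bar v,w\rangle-\tfrac12|w|^2-rT-2V-0.001.$$

Now $\langle\bar v,w\rangle\ge-\frac16|\bar v|^2-\frac32|w|^2$, and

$$\tfrac16|\bar v|^2+rT+2V+0.001\le0.0054+0.01+0.01+0.001<\tfrac1{36}.$$

Lemma 2.5 applies at $\bar\mu$. Since $72\eta+1/6\le1$, the point $x$ is $1$-stationary. □

### 3.3 Stopping with the Goldstein subdifferential

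If Goldstein stationarity is enough, the term $100r\rho$ can be omitted.

**Proposition 3.5** *Assume (A1), (A2) and (1), and let $\lambda=\lambda_0$. If (3) holds at every iteration, then the AMS algorithm returns $x$ with $\operatorname{dist}(0,\partial_1f(x))\le1$.*

*Proof* Lemmas 3.2 and 3.3 apply. Under $\bar\pi$, the conditional mean of $\nabla f(y)$ given $y\in B_1(x)$ belongs to the compact convex set $\partial_1f(x)$. It differs from $\mathbb E\nabla f(y)$ by at most $2G\Pr(|y-x|>1)$. Its norm is therefore at most $0.18+2e^{-12}<1$. □

## 4 Approximate means

It remains to obtain (3) from the max oracle. The centre $x$ is fixed throughout the two constructions.

### 4.1 Random sampling

We use two published results.

- If $\pi$ is a log-concave probability measure on a ball of radius $\Delta$, and $S_1,S_2,S_3$ is a measurable partition of the ball with $\operatorname{dist}(S_1,S_2)\ge d$, then $\pi(S_3)\ge(d/\Delta)\min\{\pi(S_1),\pi(S_2)\}$ [22].
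- A reversible Markov chain with conductance $\Phi$ has spectral gap at least $c\Phi^2$ [20].

The following lemma is of the type proved in [1] and [3]. We include a proof in the form needed here.

**Lemma 4.1** *For $0<\beta<1$, there is a randomized procedure that makes at most $\beta^{-1}(nG)^Ce^{C\lambda}$ evaluations of a Borel function $\tilde g$, all in $B$, and has the following property. If $g$ is admissible and $|\tilde g-g|\le4\rho$ on $B$, then its output is within $8\eta$ of $\mu(g)$ with probability at least $1-\beta$.*

*Proof* Translate so that $x=0$. On $B$, the potential $U_g$ has Lipschitz constant $\Lambda=G/T+\Delta/\sigma^2$. From Table 2,

$$16n\le\Delta^2/\sigma^2\le\Lambda\Delta\le CG(n+\lambda). \tag{7}$$

Put $b=1/\Lambda$ and $d=b/(4n)$. Consider the following Metropolis chain $R$, which is reversible for $\pi_g$. With probability $1/2$ it stays at $y$. Otherwise it proposes a uniform point $y'\in B_b(y)$, rejects it if $y'\notin B$, and accepts it with probability $\min\{1,e^{U_g(y)-U_g(y')}\}$ if $y'\in B$.

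*The gap without noise.* Let $y,y'\in B$ with $|y-y'|\le d$. Consider the half-ball

$$\Big(1-\frac{b^2}{\Delta^2}\Big)y+\Big\{v:|v|\le\Big(1-\frac1{2n}\Big)b,\ \langle v,y\rangle\le0\Big\}.$$

Its points have squared norm at most $(1-b^2/\Delta^2)\Delta^2+b^2=\Delta^2$. Since $b^2/\Delta\le d$ by (7), it also lies in $B_b(y)\cap B_b(y')$. Its volume is at least one quarter of that of $B_b(y)$. Every proposal in $B$ is accepted with probability at least $1/e$. Thus $R(y,\cdot)$ and $R(y',\cdot)$ dominate a common measure of mass $a=1/(8e)$.

Let $S\subseteq B$ with $\pi_g(S)\le1/2$, and set

$$S_1=\{y\in S:R(y,B\setminus S)<a/2\},\qquad S_2=\{y\in B\setminus S:R(y,S)<a/2\}.$$

Let $S_3$ be the rest of $B$. The common measure forces $\operatorname{dist}(S_1,S_2)\ge d$. The isoperimetric inequality gives

$$\pi_g(S_3)\ge\frac d\Delta\big(\pi_g(S)-\pi_g(S_3)\big),\qquad\text{so}\qquad\pi_g(S_3)\ge\frac d{2\Delta}\pi_g(S).$$

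By reversibility, the stationary flow out of $S$ is at least $(a/4)\pi_g(S_3)$. The spectral gap is therefore at least $c(n\Lambda\Delta)^{-2}$.

*The gap with noise.* Up to a factor independent of $g$, the gap is the infimum over nonconstant $\psi\in L^2(B)$ of

$$\frac{\displaystyle\iint_{y,y'\in B,\ |y-y'|\le b}(\psi(y)-\psi(y'))^2\min\{e^{-U_g(y)},e^{-U_g(y')}\}\,dy\,dy'}{\displaystyle\min_{t\in\mathbb R}\int_B(\psi(y)-t)^2e^{-U_g(y)}\,dy}.$$

Replacing $g$ by $\tilde g$ changes the numerator and the denominator by factors of at most $e^{4\lambda}$. The chain that uses $\tilde g$ thus has gap at least $ce^{-8\lambda}(n\Lambda\Delta)^{-2}$.

*The procedure.* Start this chain from the uniform distribution on $B$, whose density with respect to $\pi_{\tilde g}$ is at most $e^{2\Lambda\Delta+8\lambda}$. The chain is lazy, so after

$$Ce^{8\lambda}(n\Lambda\Delta)^2(\Lambda\Delta+\lambda)$$

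steps its law is within $\sigma/(2\Delta)$ of $\pi_{\tilde g}$ in total variation. The expected endpoint is then within $\sigma$ of $\mu(\tilde g)$.

Return the average of the endpoints of $\lceil\Delta^2/(\beta\sigma^2)\rceil$ independent runs. By Chebyshev's inequality, it is within $2\sigma$ of $\mu(\tilde g)$ with probability at least $1-\beta$. By (4), the total error is then at most $2\sigma+2\sqrt8\,\eta\le8\eta$. The evaluation count follows from (7). □

**Corollary 4.2** *Assume (A1)–(A3) and (1). With the max oracle, a randomized algorithm finds, with probability at least $2/3$,*

1. *a $1$-stationary point in at most $P^Ce^{C(n\rho^2+r\rho)}$ evaluations;*
2. *a point $x$ with $\operatorname{dist}(0,\partial_1f(x))\le1$ in at most $P^Ce^{Cn\rho^2}$ evaluations.*

*Proof* Use Lemma 4.1 in Step 1, with $\beta=1/(3K)$ and fresh randomness at each iteration. For the first claim, take $\lambda=\lambda_0+100r\rho$ and apply Theorem 3.4. For the second, take $\lambda=\lambda_0$ and apply Proposition 3.5. By (1) and (7), $K\le1+CDn\lambda+CG(n+\lambda)$. The term involving $\log G$ in $\lambda_0$ contributes only a power of $G$. □

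*Remark 4.3* Neither budget in this proof depends on $N$, so $nN$ may be replaced by $n$ in $P$.

### 4.2 Deterministic sampling

Fixing the random numbers in Lemma 4.1 does not give a deterministic method, because the noise can be adapted to them. Instead we use that, on a small ball, $f$ is close to a maximum of $N$ affine functions. We search a finite family of such maxima by a halving argument modelled on exact learning [14].

**Lemma 4.4** *Let $\lambda\ge\lambda_0+64n\eta^2/\rho$. A deterministic procedure obtains (3) with at most $(nNG)^Ce^{C\lambda}$ evaluations of the max oracle.*

*Proof* Both $70\eta$ and $4\sigma\sqrt n$ are at most $\sqrt\rho/2$, so $\Delta^2\le\rho$. On $B$, the function $f$ is therefore within $\rho/2$ of

$$\ell(y)=\max_i\{f_i(x)+\langle\nabla f_i(x),y-x\rangle\}.$$

A piece with $f_i(x)<f(x)-2G$ never attains this maximum on $B$. Replace each such piece by a copy of one that is active at $x$.

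Evaluate $\tilde f(x)$. Let $\mathcal H$ consist of all functions

$$h(y)=\max_{i\le N}\{b_i+\langle v_i,y-x\rangle\},$$

where the $b_i$ belong to a $(\rho/4)$-net of $[\tilde f(x)-3G,\tilde f(x)+G]$ and the $v_i$ belong to a $(\rho/4)$-net of $B_G(0)$. The nets can be chosen so that

$$\log|\mathcal H|\le CnN\log(G/\rho).$$

Every $h\in\mathcal H$ is admissible, and some $h^*\in\mathcal H$ is within $\rho/2$ of $\ell$ on $B$. Thus, on $B$,

$$|h^*-f|\le\rho,\qquad|h^*-\tilde f|\le2\rho. \tag{8}$$

Let $\mathcal S$ be the procedure of Lemma 4.1 with $\beta=1/10$, and let $Q_0$ be its budget. We work in rounds. At the start of a round, let $\mathcal V$ contain the members of $\mathcal H$ that are within $2\rho$ of all values observed during this call of Step 1. It always contains $h^*$. Let $\bar h$ be the pointwise lower median of $\mathcal V$. This is a known function, so running $\mathcal S$ on it costs no evaluations.

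Call $h\in\mathcal H$ *exposed* if, with probability at least $1/4$, a run of $\mathcal S$ on $\bar h$ visits a point where $|\bar h-h|>4\rho$.

Suppose that $h$ is not exposed, and clip $\bar h$ pointwise to $[h-4\rho,h+4\rho]$. With the same random numbers, the runs on $\bar h$ and on the clipped function agree with probability greater than $3/4$. Lemma 4.1 applies to the clipped function. Hence the output on $\bar h$ is within $8\eta$ of $\mu(h)$ with probability greater than $9/10-1/4>1/2$. Two events of probability greater than $1/2$ intersect, so

$$|\mu(h)-\mu(h')|\le16\eta\quad\text{whenever neither }h\text{ nor }h'\text{ is exposed}. \tag{9}$$

Put $J=\lceil4\log|\mathcal H|\rceil+1$, so that $|\mathcal H|(3/4)^J<1$. Considering $J$ independent runs, we see that there is a set $Y\subseteq B$ of at most $JQ_0$ points with the following property: every exposed $h$ satisfies $|\bar h-h|>4\rho$ somewhere on $Y$. Choose such a set by a fixed rule, and evaluate $\tilde f$ on it.

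*Case 1:* $|\tilde f-\bar h|\le2\rho$ on $Y$. By (8), $|h^*-\bar h|\le4\rho$ on $Y$, so $h^*$ is not exposed. Return $\mu(h)$ for the first unexposed $h$ in a fixed ordering. By (9), (8) and (4),

$$|\mu(h)-\mu(f)|\le16\eta+2\sqrt2\,\eta\le20\eta.$$

*Case 2:* $|\tilde f(y)-\bar h(y)|>2\rho$ for some $y\in Y$. Since $\bar h(y)$ is a median, this observation removes at least half of $\mathcal V$. Begin a new round.

There are at most $1+\log_2|\mathcal H|$ rounds, each using at most $JQ_0$ evaluations. □

**Corollary 4.5** *Assume (A1)–(A3) and (1). With the max oracle, a deterministic algorithm finds a $1$-stationary point in at most $P^Ce^{Cn\rho}$ evaluations.*

*Proof* Take $\lambda=\lambda_0+64n\eta^2/\rho$. The second term is a constant multiple of $n\rho$ and exceeds $100r\rho$. Apply Lemma 4.4 and Theorem 3.4, bounding $K$ as in Corollary 4.2. □

*Remark 4.6* Corollary 4.5 bounds evaluations only. The family $\mathcal H$ is exponentially large, and we do not claim that the computation between evaluations is efficient.

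## 5 Observing the individual functions

With the component oracle, each gradient can be estimated separately from one common sample set. We use Lévy's inequality [23, Chap. 14] in the following form. If $u$ is uniform on the unit sphere and $\psi$ is odd and $1$-Lipschitz there, then

$$\Pr(|\psi(u)|>t)\le4e^{-nt^2/4}. \tag{10}$$

The sample set below is a random rotation of a block construction of the kind used in [18].

**Lemma 5.1** *Assume (A1) and (1), and let $0<\beta\le1/3$. Given $x$, at most $(nN/\beta)^Ce^{Cn\rho^2}$ evaluations of the component oracle produce vectors $g_i$ such that, with probability at least $1-\beta$,*

$$|g_i-\nabla f_i(x)|\le1/15\quad\text{for all }i.$$

*Proof* Set

$$j=\min\big\{n,\lceil2\cdot10^{10}n\rho^2+\log(4nN/\beta)\rceil\big\},\qquad t=\sqrt{j/(8n)}.$$

Then $t\ge50000\rho$. Split the coordinates into $\lceil n/j\rceil\le2n/j$ blocks of size at most $j$. On the unit sphere of each block, take a $1/2$-net with at most $5^j$ points. Let $Y$ be the image of the union of these nets under a uniformly random orthogonal map.

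Every vector $v$ has a block component of norm at least $\sqrt{j/(2n)}\,|v|$. Hence $|Y|\le n5^j$ and

$$\max_{u\in Y}\langle v,u\rangle\ge t|v|\quad\text{for all }v. \tag{11}$$

Let $\Delta_0=1/600$ and define

$$\psi_i(u)=\frac{f_i(x+\Delta_0u)-f_i(x-\Delta_0u)}{2\Delta_0}-\langle\nabla f_i(x),u\rangle.$$

On the unit ball, $\psi_i$ is odd, $\Delta_0$-Lipschitz, and bounded by $\Delta_0/2$. We claim that, with probability at least $1-\beta$, we have $|\psi_i(u)|\le10t\Delta_0$ for all $i$ and all $u\in Y$. If $j=n$, this always holds. If $j<n$, then (10) bounds the failure probability by

$$4nN5^je^{-25j/8}\le4nNe^{-j}\le\beta.$$

Let $g_i$ minimize the largest deviation, over $u\in Y$, between $\langle g_i,u\rangle$ and the centered difference computed from $\tilde f_i$. On the event above, $\nabla f_i(x)$ has deviation at most $10t\Delta_0+\rho/\Delta_0$, and hence so does $g_i$. By (11),

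$$|g_i-\nabla f_i(x)|\le20\Delta_0+\frac{2\rho}{t\Delta_0}\le\frac1{15}.\qquad\square$$

A standard prox-linear iteration completes the argument.

**Theorem 5.2** *Assume (A1), (A2) and (1). With the component oracle, a randomized algorithm finds a $1$-stationary point with probability at least $2/3$ in at most $P^Ce^{Cn\rho^2}$ evaluations.*

*Proof* Start at $0$. At the current point $x$, apply Lemma 5.1 and form the model

$$F(w)=\max_i\{\tilde f_i(x)+\langle g_i,w\rangle\}.$$

Put $a=1/216$. If the gradient estimates are accurate, then

$$|F(w)-f(x+w)|\le\rho+\frac{|w|}{15}+\frac{|w|^2}2\le a+|w|^2.$$

Let $d$ minimize $F(d)+|d|^2$. If $F(d)+|d|^2\le F(0)-4a$, move to $x+d$. This decreases $f$ by at least $2a$. Otherwise return $x$. In that case, for every $w$,

$$f(x+w)+2|w|^2\ge F(w)+|w|^2-a\ge F(0)-5a\ge f(x)-\tfrac1{36},$$

and Lemma 2.5 applies.

Thus $\lfloor108D\rfloor+1$ iterations suffice. Impose this limit and take $\beta=1/(3\lfloor108D\rfloor+3)$. □

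## 6 Lower bounds

In this section it is convenient to scale so that

$$L=1,\qquad\varepsilon=1/100,\qquad\delta=10^{-4}\rho.$$

The additional hypotheses of Theorem 2.3 become $G\ge4r$ and $D\ge1/2$. Each example has at most $M$ pieces and is bounded below by $-1/2$. We complete it to $N$ pieces with copies of the constant $-1$. These are never active, so (A3) holds.

The randomized bounds use the following principle, as in [25–27]. Fix a continuous reference function $f^\circ$. For an objective $f$, let the oracle return $f^\circ$ clipped pointwise to $[f-\delta,f+\delta]$. Run the algorithm on $f^\circ$ with the same random numbers. This *reference run* does not depend on $f$. It coincides with the true run unless it evaluates a point where $|f-f^\circ|>\delta$.

We also use the convex function $q(x)=H(|x|)$, where

$$H(t)=\begin{cases}t^2/2,&0\le t\le3,\\3t-9/2,&t>3.\end{cases}$$

Its gradient is the projection onto $B_3(0)$, so it is $1$-Lipschitz and has norm at most $3$.

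### 6.1 Hidden pieces

We first locate the stationary points of the functions to be constructed.

**Lemma 6.1** *Let $f=q+g$, where $g:\mathbb R^n\to\mathbb R$ is convex and $g\ge-\langle u,\cdot\rangle$ for a unit vector $u$. Suppose that $\inf f\le-1/4$. Then $\inf f\ge-1/2$, and every $\varepsilon$-stationary point $x$ satisfies $|x|\le3$ and $\langle u,x\rangle\ge1/5$.*

*Proof* The inequality $f\ge q-|\cdot|$ shows that $f\ge-1/2$ and that $f$ has a minimizer $p$. Since $q(p)-\langle u,p\rangle\le-1/4$, we have $|p|\le2$ and $\langle u,p\rangle\ge1/4$.

Let $v\in\partial f(y)$. The subdifferential of $g$ is monotone, and $q$ is convex and equals $\frac12|\cdot|^2$ on $B_1(p)$. Therefore

$$\langle v,y-p\rangle\ge\langle\nabla q(y)-\nabla q(p),y-p\rangle\ge|y-p|\min\{|y-p|,1\}.$$

If $|v|\le\varepsilon$, this forces $|y-p|\le\varepsilon$. Every $\varepsilon$-stationary point is thus within $2\varepsilon$ of $p$. □

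In the next construction, known steep pieces confine the search to a simplex. A substantial decrease is possible only where all coordinates in a hidden set are large at once. Since a point of the simplex has many small coordinates, a given evaluation is very unlikely to detect this.

**Theorem 6.2** *Under the hypotheses for the lower bounds in Theorem 2.3, every randomized algorithm for the max oracle has $Q+1\ge ce^{cr\rho}$. This holds even if every $f_i$ is convex.*

*Proof* Put $m=\lfloor r/3\rfloor$ and $s=\lfloor\delta m/6\rfloor$. If $s=0$, then $r\rho\le C$ and there is nothing to prove. Assume $s\ge1$, so that $m\ge2$. For a set $S\subseteq\{1,\dots,m\}$ of size $s$, define

$$W(x)=\max\Big\{-mx_1,\ \dots,\ -mx_m,\ \sum_{j=1}^mx_j-3\sqrt s\Big\},$$

$$g_S(x)=\max\Big\{W(x),\ \max_{j\in S}(-\sqrt s\,x_j)\Big\},$$

and let

$$f_S=q+g_S,\qquad f^\circ=q+\max\{W,0\}.$$

*Properties of $f_S$.* The function $f_S$ is a maximum of $m+s+1\le r$ pieces. Each piece is $q$ plus an affine function, and its gradient has norm at most $m+3\le4r$.

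Let $u_S=s^{-1/2}\sum_{j\in S}e_j$, where $e_j$ is the $j$th coordinate vector. A maximum is at least an average, so $g_S\ge-\langle u_S,\cdot\rangle$.

Define $x^*$ by $x^*_j=1/\sqrt s$ for $j\in S$, $x^*_j=1/m$ for the other $j\le m$, and $x^*_j=0$ for $j>m$. Then $-mx^*_j\le-1$ for $j\le m$, and

$$\sum_{j=1}^mx^*_j-3\sqrt s\le1-2\sqrt s\le-1.$$

Hence $g_S(x^*)=-1$, while $q(x^*)\le(1+1/m)/2\le3/4$. Lemma 6.1 applies. Since $f_S(0)=0$, it also gives (A2).

*The evaluations.* Choose $S$ uniformly at random and fix $x$.

Suppose first that $W(x)\ge0$. For each $j\le m$,

$$-\sqrt s\,x_j\le\max\{0,-mx_j\}\le W(x).$$

Thus $f_S(x)=f^\circ(x)$ for every $S$.

Suppose next that $W(x)<0$. Then $x_1,\dots,x_m$ are positive and their sum is less than $3\sqrt s$. Fewer than $m/2$ of them exceed $6\sqrt s/m$. The probability that all indices in $S$ are of this kind is at most $2^{-s}$. Outside that event,

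$$0\le f^\circ(x)-f_S(x)=-g_S(x)\le\sqrt s\min_{j\in S}x_j\le\frac{6s}m\le\delta.$$

The reference run is independent of $S$. By a union bound, it differs from the true run with probability at most $Q2^{-s}$.

*The output.* For a fixed $x$ with $|x|\le3$,

$$\mathbb E|\langle u_S,x\rangle|\le\frac{\sqrt s}m\sum_{j=1}^m|x_j|\le3\sqrt{s/m}\le3\sqrt{\delta/6}.$$

By Lemma 6.1 and Markov's inequality, the output of the reference run is $\varepsilon$-stationary for $f_S$ with probability at most $15\sqrt{\delta/6}\le1/6$.

Averaging the success probability over $S$ gives $2/3\le Q2^{-s}+1/6$. Thus $Q\ge2^{s-1}$, and $s\ge\delta r/18-2$ completes the proof. □

### 6.2 One smooth function

The remaining bounds use the familiar device of a direction nearly orthogonal to everything the algorithm examines; compare [25–27]. We give proofs for our function class and stationarity criterion.

**Proposition 6.3** *Under the hypotheses for the lower bounds in Theorem 2.3, the following hold for either oracle.*

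1. *Every randomized algorithm has $Q+1\ge ce^{cn\rho^2}$, even if every $f_i$ is convex.*
2. *Every deterministic algorithm has $Q+1\ge ce^{cn\rho}$.*

*Proof* Both examples have one active piece, so the two oracles give the same information. An $\varepsilon$-stationary point then satisfies $|\nabla f(x)|\le2\varepsilon$.

1. Let $u$ be uniform on the unit sphere, and set

$$f_u(x)=q(x-u),\qquad f^\circ(x)=H\big(\sqrt{|x|^2+1}\big),\qquad\tau=\delta/6.$$

The function $f_u$ satisfies (A1) and (A2). If $|\langle u,x\rangle|\le\tau|x|$, then

$$|f_u(x)-f^\circ(x)|\le3\Big||x-u|-\sqrt{|x|^2+1}\Big|\le\frac{6|\langle u,x\rangle|}{\sqrt{|x|^2+1}}\le\delta.$$

Such a point is not $\varepsilon$-stationary, since that would require $|x-u|\le2\varepsilon$. Apply (10) to the evaluation points and the output of the reference run. We obtain $2/3\le4(Q+1)e^{-n\tau^2/4}$.

2. Answer $0$ to every evaluation of the active piece. Let $Y$ consist of the evaluation points and the output, and put $\tau=\sqrt\delta$. Suppose that $4(Q+1)^2e^{-n\delta/4}<1$. By (10), some unit vector $u$ satisfies

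$$|\langle u,y-y'\rangle|\le\tau|y-y'|\quad\text{for all }y,y'\in Y.$$

Extend $\langle u,\cdot\rangle$ from the finite set $Y$ to a bounded $\tau$-Lipschitz function $\phi$ on $\mathbb R^n$. Define

$$\psi(x)=\sup_z\inf_y\Big\{\phi(y)+\tfrac14|z-y|^2-\tfrac12|z-x|^2\Big\}.$$

By the theorem of Lasry and Lions [19], $\psi$ has a $1$-Lipschitz gradient. Both convolutions preserve the Lipschitz constant $\tau$. The first lowers values by at most $\tau^2$, and the second raises them by at most $\tau^2/2$. Hence $|\psi-\phi|\le\delta$.

Now let

$$f(x)=\tfrac14\sin\big(\langle u,x\rangle-\psi(x)\big).$$

Its gradient has norm at most $1$ and Lipschitz constant at most $((1+\tau)^2+1)/4\le1$. Its range has length at most $1/2$. On $Y$ we have $|f|\le\delta$, so the answers come from a valid oracle. However, on $Y$ we also have

$$|\nabla f|\ge\tfrac14(1-\tau)\cos\delta>2\varepsilon.$$

The algorithm therefore fails. It follows that $Q+1\ge\frac12e^{n\delta/8}$. □

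*Proof of Theorem 2.3* The upper bounds are Corollary 4.2(1), Corollary 4.5 and Theorem 5.2. Corollary 4.5 applies to both oracles.

Proposition 6.3 gives the two deterministic lower bounds and the randomized lower bound for the component oracle. For the max oracle, combine Proposition 6.3(1) with Theorem 6.2, using $\max\{n\rho^2,r\rho\}\ge(n\rho^2+r\rho)/2$. □

*Remark 6.4* With the parameters of Corollary 2.4, Corollary 4.2(2) finds a Goldstein stationary point from polynomially many values of the maximum. By Theorem 6.2, turning that point into an $\varepsilon$-stationary point requires $\exp(\Omega(\sqrt n))$ further values in the worst case. This conclusion concerns noisy values of the maximum. The algorithm of [13] uses exact individual values.

## 7 Conclusion

Under the assumptions of Theorem 2.3, we have determined the exponent of the evaluation complexity of noisy finite minimax problems up to a constant factor. For randomized algorithms, hiding the individual functions adds $\min\{M,n\}L\delta/\varepsilon^2$ to the exponent, where $M$ bounds the size of the robust active set. For deterministic algorithms, the order of the exponent is the same whether or not the individual functions are observed.

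The constants and polynomial prefactors in our algorithms are large, and we make no claim about numerical performance. Several questions remain. One is whether the deterministic bound can be attained with efficient computation. Another is the sharp exponent when $G/\varepsilon$ is small compared with $\min\{M,n\}$. A third concerns an oracle that returns the maximum together with the index of an almost active function. Its randomized complexity lies between the two rows of Table 1, and the proof of Theorem 6.2 does not apply to it.
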